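# Proactive Resource Allocation with a Finite Channel Forecast Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proactive scheduler delivers content up to $T$ slots before it may be requested, and is usually assumed to know the channel statistics over that whole window. We ask how much of this forecast it needs. The statistics follow a finite, irreducible, aperiodic Markov route, of which only the next $H$ steps are revealed. Demands are uncertain and i.i.d. over time, and the cost is strictly convex with nondegenerate curvature. Whenever proactive service is useful, we determine the excess over the infinite-window, full-forecast cost up to model-dependent constant factors, for all $H\le T$. It is of order $T^{-2}$, $T^{-2}+\rho^H$ or $(H+1)^{-2}$, and one convex program identifies the case and the rate $\rho<1$. Accordingly, the horizon needed to match a full forecast in order is zero, $2\ln T/\ln(1/\rho)+O(1)$, or a constant fraction of $T$. For power-law costs and route-determined channels, we locate the transition in closed form.

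## I. Introduction

A network that can anticipate requests can move traffic into slots that are idle or have good channels. Two kinds of foresight are involved. Content may be available long before a user asks for it, whereas future channel statistics are known only as far ahead as the user's route is known. The second horizon can be much shorter than the first.

Proactive service under uncertain demand was optimized in [2]. Muppirisetty, Tadrous, Eryilmaz and Wymeersch [1] added predictable channel statistics and studied the limit of a growing service window, without a convergence rate. Their policy uses the statistics of every slot in the window, so the route must be known throughout it. In [3], [4], lookahead concerns requests, and [3] obtains outage exponents that grow with it. The works [5], [6] exploit channel forecasts for content that is certain to be needed.

Outside wireless scheduling, logarithmic lookahead is necessary and sufficient in some admission control problems [7]–[9], and predictions have exponentially diminishing returns in linear-quadratic control [10]. To our knowledge, it has not been asked how the channel forecast must scale with the service window when a prefetched item may never be requested.

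We answer this question under assumptions (A1)–(A3) below. They allow any number of users, correlation among users, and nonseparable costs. Our contributions are as follows.

- We prove a lower bound on the cost for every window $T$ and horizon $H\le T$. Its form depends on whether an ideal scheduler prefetches something for *every* route state.
- We give a two-layer policy that meets the bound up to a constant factor. No logarithmic or polynomial factor is lost, even in the exponential regime.
- We deduce that the required horizon is zero, logarithmic or linear in $T$, with the exact coefficient in the logarithmic case. No intermediate growth occurs.
- For power-law costs and route-determined channels, we show that a peak-to-average ratio of the channel decides between the last two cases.

Section II gives the model, and Section III the ideal service plan. Section IV states the results, which Section V evaluates on examples. Section VI concludes. Proofs are in the appendices.

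*Notation.* Vectors are bold, $\circ$ is the entrywise product, and $a^+=\max(a,0)$. We write
$$\langle A_t\rangle=\limsup_{M\to\infty}\frac1M\sum_{t=0}^{M-1}\mathbb E[A_t].$$
Constants $K,\kappa>0$ and $\gamma\in(0,1)$ may change between lines. They depend on the model, but never on $T$, $H$ or the policy. The symbol $\asymp$ denotes equality up to such factors.

## II. System Model

We use the service model of [1]. There are $N$ users. In slot $t$, user $n$ either requests a fresh item of size $S$ ($d_{n,t}=1$) or does not ($d_{n,t}=0$). A request must be completed in its own slot.

### A. Demand and channel statistics

The channel vector $\mathbf g_t$ takes finitely many values, and its law is set by a *route state* $s_t$. In [1], this state advances around a deterministic cycle. We let it be random, for example a cycle with random pauses or a walk on a street map. Put $\omega_t=(\mathbf g_t,\mathbf d_t)$.

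**(A1)** The route $(s_t)_{t\in\mathbb Z}$ is a stationary, irreducible, aperiodic Markov chain on $Q$ states, with transition matrix $P$ and stationary law $\nu$. Given the route, the $\omega_t$ are independent with laws $P_c(\mathbf g|s_t)P_d(\mathbf d)$.

**(A2)** The pattern with no request has positive probability. So does, for each $n$, the pattern in which only user $n$ requests.

In particular, $\bar\pi_n=\mathbb E[d_{n,t}]\in(0,1)$. Outcomes of probability zero are discarded. The scheduler knows these laws, and in slot $t$ it observes
$$\mathcal F_t=\sigma(s_j,\ j\le t+H;\ \ \omega_j,\ j\le t).$$
We call $H$ the *forecast horizon*.

### B. Cost function

A policy chooses $\mathcal F_t$-measurable amounts $u_{n,t}(\tau)\ge0$, sent in slot $t$ for item $t+\tau$, where $1\le\tau\le T$. Nothing is sent before slot $0$. The amount prefetched *for* slot $t$ and the amount prefetched *in* slot $t$ are
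$$X_{n,t}=\sum_{\tau=1}^Tu_{n,t-\tau}(\tau),\qquad Y_{n,t}=\sum_{\tau=1}^Tu_{n,t}(\tau).$$
We require $X_{n,t}\le S$. The load and the optimal cost are
$$L_{n,t}=d_{n,t}(S-X_{n,t})+Y_{n,t},\qquad c_{T,H}=\inf\,\langle C_d(\mathbf L_t;\mathbf g_t)\rangle .$$

**(A3)** Each $C_d(\cdot\,;\mathbf g)$ is increasing, strictly convex and $C^1$ on $\mathbb R_+^N$. Near the finitely many ideal loads defined below, it is $C^2$ with positive definite Hessian.

The cost $\sum_nL_n^p/g_n$ with $p>1$ satisfies (A3), as shown in Appendix A. The examples in [1] use $p=4$.

## III. Ideal Proactive Service

Suppose that prefetching had to balance only on average. One would then solve
$$
\begin{aligned}
c^*=\min\ \ &\mathbb E\,C_d\big([d_n(S-x_n(s))+y_n(s,\omega)]_{n=1}^N;\mathbf g\big)\\
\text{s.t. }\ &0\le x_n(s)\le S,\quad y_n(s,\omega)\ge0,\quad \mathbb Ex_n=\mathbb Ey_n .
\end{aligned}\tag{1}
$$
The feasible set is compact, and strict convexity makes the optimal loads $\mathbf L^*(s,\omega)$ unique. We call these the *ideal loads*, and a minimizer $(\mathbf x,\mathbf y)$ an *ideal plan*. Program (1) is that of [1] written in terms of marginals, except for one constraint discussed in Section IV-B.

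The *floor* of user $n$ is $m_n=\min_sx_n(s)$. This much of every item can be prefetched without knowing the route. We call user $n$

- *flat* if $x_n$ is constant;
- *of type I* if $x_n$ is not constant and $m_n>0$;
- *of type II* if $x_n$ is not constant and $m_n=0$.

For a positive function $f$ of the state, let $\mathrm{sp}(f)$ be the Perron root of the matrix $[P(s,s')f(s')]$. For an i.i.d. route, $\mathrm{sp}(f)=\mathbb Ef$.

**Lemma 1.** *Under (A1)–(A3), the ideal plan is unique. For a user of type I, there is a unique $\theta_n>0$ with*
$$\mathrm{sp}\big(\mathbb E[e^{\theta_n(x_n-m_n-y_n)}\,|\,s]\big)=1,\tag{2}$$
*and $\rho_n:=\mathrm{sp}\big(\mathbb E[e^{-\theta_ny_n}\,|\,s]\big)$ lies in $(0,1)$.*

*Proof:* See Appendix A. ∎

The condition $\mathbf x\not\equiv0$ thus says that $c^*$ is below the cost of reactive service. Define
$$\delta_n(H)=\begin{cases}0,&n\text{ flat},\\ \rho_n^{H},&n\text{ of type I},\\ (H+1)^{-2},&n\text{ of type II}.\end{cases}$$
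We abbreviate $x_{n,t}=x_n(s_t)$ and $y_{n,t}=y_n(s_t,\omega_t)$, and drop $n$ when one user is fixed.

## IV. Proactive Service with a Finite Forecast

### A. Lower bound

**Theorem 2.** *Assume (A1)–(A3) and $\mathbf x\not\equiv0$. For all $T\ge1$ and $0\le H\le T$,*
$$c_{T,H}\ \ge\ c^*+\kappa\Big(T^{-2}+\max_n\delta_n(H)\Big).$$

*Proof:* See Appendix B. ∎

*Remark.* The part $x_t-m$ of an item must wait until its route state comes into view. These parts form a queue with deadline about $H$, mean arrival rate $\mathbb Ex-m$, and mean service rate $\mathbb Ey=\mathbb Ex$. The floor is therefore exactly the spare capacity of this queue.

When the floor is zero, the queue is critical. The inverse-square order then has the same origin as the power–delay law of [11], [12]. When the floor is positive, overflows are exponentially rare. The main difficulty is to show that a scheduler cannot make them cheaper by spreading its corrections over the $H$ visible slots.

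### B. An order-optimal policy

The policy treats users separately and has two components.

A *layer* has a lead $h$, item quotas $\chi_i$ and slot budgets $\sigma_t$. In slot $t$, it spends up to $\sigma_t$ on items $t+1,\dots,t+h$, earliest deadline first, filling each to its quota. Items $i<h$ are skipped. The unfilled part of a quota is its *shortfall*, which is served reactively if the item is requested.

A *regulator* of width $w$ produces budgets $z_t=(1+\epsilon_t)y_t$. Since $\mathbb Ey=\mathbb Ex$, there is a solution $\psi$ of the Poisson equation
$$\psi(s)=\mathbb E[y_1-x_1+\psi(s_1)\,|\,s_0=s].$$
Divide time into blocks of $Q$ slots, and keep a counter $R$, initially $0$. Throughout a block, use
$$\epsilon_t=-\frac{G\,\mathrm{sgn}(R)}{w-|R|}.$$
At the end of the block, add to $R$ the block's sum of $z_t-x_t+\psi(s_t)-\psi(s_{t-1})$. If then $|R|>w-\sqrt w$, reset $R$ to $0$. The gain $G$ and a minimum width $w_0$ are constants fixed in Appendix C.

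**Definition 3** (Policy $\wp$). For each user, proceed as follows.

- If $m=0$, take $w=H\,\mathbb Ex/8$. Run one layer with lead $H$, quotas $x_i$ and budgets $z_t$.
- If $m>0$, take $w=mT/8$ and run two layers. The *near layer* has quotas $x_i-m$, budgets $z_t$ and lead
$$h=\min\{H,\lceil2\ln T/\ln(1/\rho)\rceil\}.$$
It is omitted for a flat user. The *far layer* has lead $T$ and quotas $m$, and uses the budget left by the near layer.

If $w<w_0$, the user is served reactively instead.

The far layer uses no forecast. Committing a safe quantity early and saving late capacity for the uncertain remainder is reminiscent of accurate response in inventory planning [13].

**Theorem 4.** *Assume (A1)–(A3). For all $T\ge1$ and $0\le H\le T$, the cost of $\wp$ is at most*
$$c^*+K\Big(T^{-2}+\max_n\delta_n(H)\Big).$$

*Proof:* See Appendix C. ∎

Call a sequence of horizons $H(T)\le T$ *adequate* if it matches a full forecast in order, that is, if $c_{T,H(T)}-c^*=O(c_{T,T}-c^*)$.

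**Corollary 5.** *Assume (A1)–(A3) and $\mathbf x\not\equiv0$. Then $c_{T,T}-c^*\asymp T^{-2}$, and the following hold.*

1. *If all users are flat, then $H=0$ is adequate.*
2. *If some user is of type I and none is of type II, let $\rho$ be the largest $\rho_n$. Then $H(T)$ is adequate if and only if*
$$H(T)\ge\frac{2\ln T}{\ln(1/\rho)}-O(1).$$
3. *If some user is of type II, then $H(T)$ is adequate if and only if $\liminf H(T)/T>0$.*

*Proof:* We have $\delta_n(T)=O(T^{-2})$. By Theorems 2 and 4, this gives the first claim, and adequacy is equivalent to $\max_n\delta_n(H(T))=O(T^{-2})$. ∎

*Remark (certain demand).* The need for a forecast comes from demand uncertainty. If $d_{n,t}\equiv1$ for all $n$, then $x_n\equiv S$, $\mathbf y=\mathbf L^*$ is an ideal plan. The proof of Theorem 4 for flat users does not use (A2), so in that case $c_{T,0}\le c^*+KT^{-2}$.

*Remark (the bound in [1]).* The programs in [1, Thms. 1 and 4] also cap the amount prefetched in one slot at $S$. The model does not impose this cap, and the capped value is not always a lower bound. Take $N=S=Q=1$, certain demand, cost $L^4/g$, and $g$ uniform on $\{1,64\}$. The cap allows at best the loads $(1/2,3/2)$, with cost $145/2048>0.07$. Program (1) gives loads $(2/5,8/5)$ and cost $0.064$, which is approached by the previous remark. This is why (1) has no such cap.

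### C. The transition for power-law costs

**Theorem 6.** *Assume (A1) and (A2), and let $C_d=\sum_nL_n^p/g_n$ with $p>1$. Suppose that the route determines the channels, $g_n=g_n(s)>0$, and put $v_n=g_n^{1/(p-1)}$. A user whose channel is not constant is of type I if*
$$\frac{\max_sv_n(s)}{\mathbb E\,v_n}<1+(1-\bar\pi_n)\,\bar\pi_n^{1/(p-1)},\tag{3}$$
*and of type II otherwise.*

*Proof:* See Appendix D. ∎

The right side of (3) tends to $1$ at both ends of $(0,1)$ and peaks at $\bar\pi_n=1/p$. For a fixed nonconstant channel, both very unlikely and very likely requests therefore require a linear horizon.

## V. Numerical Results and Discussion

We evaluate the formulas for one user with $S=1$ and $p=4$.

### A. Impact of the demand probability

Take the two-level channel of [1, Sec. V-A], with gain $0.5$ with probability $0.54$ and gain $2$ otherwise. Let the gain itself be the route state, drawn i.i.d. The left side of (3) is about $1.250$. The required horizon is then logarithmic for approximately $0.016<\bar\pi<0.722$, and linear for the other $\bar\pi\in(0,1)$.

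At the value $\bar\pi=0.42$ used in [1], the ideal plan prefetches $0.451$ of an item due in a bad slot and $0.129$ of one due in a good slot. Equation (2) gives $\theta\approx2.46$ and $\rho\approx0.59$. Each doubling of the service window thus calls for only about $2.6$ more slots of forecast. At $\bar\pi=0.8$, the forecast must grow in proportion to the window.

### B. Impact of the channel spread

For $p=4$, the right side of (3) is always below $1.48$. The walking route measured in [1, Sec. III] has four channel classes, with frequencies $0.11$, $0.32$, $0.41$ and $0.16$ from best to worst. If we idealize these as route-determined gains 10 dB apart, the left side of (3) is about $2.8$. Such a route requires a linear horizon at every $\bar\pi\in(0,1)$.

## VI. Conclusions

Under (A1)–(A3), when proactive service is useful, the forecast needed to exploit a service window is zero, logarithmic or linear in its length. The case is decided by the ideal prefetch levels and their minimum. A positive floor can be sent far ahead without any forecast, and the capacity that carries it absorbs bursts of route-dependent work. Our constants depend on the model, and we do not claim that they are uniform near the transition.

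## Appendix A: Optimality Conditions and Proof of Lemma 1

We use the following standard consequences of Perron–Frobenius theory for positive functions $f,f'$ (see [14]).

- $\mathbb E[\prod_{i=1}^kf(s_i)\,|\,s_0]\asymp\mathrm{sp}(f)^k$, uniformly in $k$ and $s_0$.
- $\mathrm{sp}(\sqrt{ff'})\le\sqrt{\mathrm{sp}(f)\,\mathrm{sp}(f')}$.
- If $f\le f'$ and $f\ne f'$, then $\mathrm{sp}(f)<\mathrm{sp}(f')$.
- For any $F(s,\omega)$, the map $\vartheta\mapsto\ln\mathrm{sp}(\mathbb E[e^{\vartheta F}|s])$ is convex, with value $0$ and derivative $\mathbb EF$ at $0$.

### 1) Optimality conditions

Fix an ideal plan and let $\mathbf q=\nabla C_d(\mathbf L^*;\mathbf g)$. The constraints of (1) are linear, so there is a multiplier $\boldsymbol\lambda$ such that, with $\zeta_n(s)=\lambda_n-\mathbb E[d_nq_n|s]$,
$$
\begin{gathered}
q_n\ge\lambda_n,\ \text{ with equality if }y_n>0,\\
\zeta_n(s)\ge0\ \text{ if }x_n(s)<S,\qquad \zeta_n(s)\le0\ \text{ if }x_n(s)>0.
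\end{gathered}\tag{4}
$$
Monotonicity and strict convexity give $q_n>0$ whenever $L_n^*>0$. It follows that $\lambda_n>0$. Indeed, either $y_n>0$ somewhere and $\lambda_n=q_n$ there, or $x_n\equiv0$ and $\lambda_n\ge\mathbb E[d_nq_n|s]>0$. For power-law costs, $q_n\ge\lambda_n>0$ forces all ideal loads to be positive, which verifies (A3).

Since $\bar\pi_n<1$ and $\lambda_n>0$, we also have
$$\zeta_n(s)\le0\ \Longrightarrow\ \text{some outcome at $s$ has } d_n=1,\ q_n>\lambda_n,\ y_n=0.\tag{5}$$

### 2) Cost as tracking error

Let $\phi(a)=a^2$ for $|a|\le1$, and $\phi(a)=2|a|-1$ otherwise. This function is convex, with $\phi(a)\le2|a|$ and $\phi(a+b)\le2\phi(a)+2\phi(b)$. Let $\mathcal G_t\supset\mathcal F_t$ be generated by the whole route and by $\omega_j$, $j\le t$.

**Lemma 7.** *Let a policy have cost $c^*+\Delta$.*

*(a) For every $n$, $\langle\phi(X_{n,t}-x_{n,t})+\phi(Y_{n,t}-y_{n,t})\rangle\le K\Delta$.*

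*(b) If $Y_{n,t}\le2y_{n,t}$ for all $n,t$, then $\Delta\le K\sum_n\langle|X_{n,t}-x_{n,t}|+(Y_{n,t}-y_{n,t})^2\rangle$.*

*Proof:* Put
$$
\begin{aligned}
D_t&=C_d(\mathbf L_t;\mathbf g_t)-C_d(\mathbf L_t^*;\mathbf g_t)-\mathbf q_t\cdot(\mathbf L_t-\mathbf L_t^*),\\
\Gamma_t&=D_t+(\mathbf q_t-\boldsymbol\lambda)\cdot\mathbf Y_t+\boldsymbol\zeta(s_t)\cdot(\mathbf X_t-\mathbf x_t).
\end{aligned}
$$
By (4), every summand of the two inner products in $\Gamma_t$ is nonnegative. Also,
$$\mathbf L_t-\mathbf L^*_t=(\mathbf Y_t-\mathbf y_t)-\mathbf d_t\circ(\mathbf X_t-\mathbf x_t).\tag{6}$$
The vector $\mathbf X_t$ is $\mathcal G_{t-1}$-measurable, $\mathbb E\mathbf y=\mathbb E\mathbf x$, and $(\mathbf q-\boldsymbol\lambda)\cdot\mathbf y=0$. Hence
$$\mathbb E\,C_d(\mathbf L_t;\mathbf g_t)-c^*=\mathbb E\Gamma_t+\boldsymbol\lambda\cdot\mathbb E[\mathbf Y_t-\mathbf X_t].\tag{7}$$
Since $0\le\sum_{t<M}(Y_{n,t}-X_{n,t})\le TS$, we obtain $\Delta=\langle\Gamma_t\rangle$.

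For (a), local curvature and convexity along rays give $D_t\ge\kappa\phi(\|\mathbf L_t-\mathbf L_t^*\|)$. Condition on $\mathcal G_{t-1}$. If $\zeta_n(s_t)>0$, then $x_{n,t}=0$ and $\phi(X_{n,t})\le2X_{n,t}\le K\Gamma_t$. Otherwise, on the outcome given by (5), equation (6) yields
$$\phi(X_{n,t}-x_{n,t})\le4Y_{n,t}+2\phi(L_{n,t}-L^*_{n,t})\le K\Gamma_t.$$
That outcome has conditional probability at least $\kappa$, and the left side is $\mathcal G_{t-1}$-measurable. In both cases, $\phi(X_{n,t}-x_{n,t})\le K\,\mathbb E[\Gamma_t|\mathcal G_{t-1}]$. The bound for $Y_{n,t}$ now follows from (6).

For (b), the middle term of $\Gamma_t$ vanishes by (4). The loads stay in a fixed bounded set, on which $D_t\le K\|\mathbf L_t-\mathbf L^*_t\|^2$. Apply (6) and $|X_{n,t}-x_{n,t}|\le S$. ∎

### 3) Proof of Lemma 1

Apply (7) with a second ideal plan in place of $(\mathbf X_t,\mathbf Y_t)$. Then $\mathbb E\Gamma_t=0$, and the proof of Lemma 7(a) shows that the two plans coincide.

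For a user of type I, let $\Lambda(\vartheta)=\ln\mathrm{sp}(\mathbb E[e^{\vartheta(x-m-y)}|s])$. It is convex, with $\Lambda(0)=0$ and $\Lambda'(0)=-m<0$. By (4) and (5), $y=0$ has positive probability at every state. A cycle of the route through a state with $x>m$ therefore shows that $\Lambda(\vartheta)\to\infty$ as $\vartheta\to\infty$. So $\Lambda$ has a unique positive root $\theta$. Finally, $y\ge0$ and $y\not\equiv0$, which gives $0<\rho<1$. ∎

### 4) Two further lemmas

**Lemma 8.** *If $x_n\not\equiv0$, there is a state $s^\circ$ at which $y_n(s^\circ,\cdot)$ is not constant.*

*Proof:* Otherwise $y_n(s,\cdot)$ is a positive constant at some state $s$. By (4) and (5), $x_n(s)=0$. Fix a channel at $s$, and consider the pattern with no request and the pattern in which only $n$ requests.

In both, $\mathbf q\ge\boldsymbol\lambda$, with equality in every coordinate where $\mathbf L^*$ is positive. Both loads thus minimize the strictly convex function $C_d(\mathbf L;\mathbf g)-\boldsymbol\lambda\cdot\mathbf L$ on $\mathbb R^N_+$, so they are equal. But their $n$th coordinates differ by $S$. ∎

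The next lemma is the classical Cramér–Lundberg estimate [14].

**Lemma 9.** *For a user of type I, let $\Sigma_k=\sum_{i=1}^k(x_i-m-y_i)$. Conditionally on any $s_0$:*

*(a) $\mathbb Ee^{\theta\Sigma_k/2}\le K\gamma^k$;*

*(b) $\Pr(\sup_k\Sigma_k\ge\xi)\asymp e^{-\theta\xi}$ for $\xi>0$;*

*(c) $\sum_{k\ge1}\Pr(\Sigma_k\ge\xi)\le Ke^{-\theta\xi}$ for all real $\xi$.*

*Proof:* Part (a) holds because $\Lambda(\theta/2)<0$. If $r$ is the right Perron vector in (2), then $e^{\theta\Sigma_k}r(s_k)$ is a martingale. Stop it when $\Sigma_k$ first reaches $\xi$. The overshoot is at most $S$, and $\Sigma_k\to-\infty$ almost surely, so optional stopping gives (b).

For $\xi\le0$, part (c) follows from (a) and Markov's inequality. For $\xi>0$, combine (b) with the strong Markov property at the first passage and the case $\xi=-S$. ∎

## Appendix B: Proof of Theorem 2

Fix a policy with cost $c^*+\Delta$, and a user with $x\not\equiv0$.

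### 1) An interval inequality

Choose $k_0\ge1$ such that $P^{k_0}$ has positive entries, and put $h=H+k_0$. Let $Z_t=\sum_{h<\tau\le T}u_{t-\tau}(\tau)$ be the part of item $t$ sent more than $h$ slots early.

This amount is $\mathcal F_{t-h}$-measurable. Given $\mathcal F_{t-h}$, the event $x_t=m$ has probability at least $\kappa$, and on that event $X_t-x_t\ge Z_t-m$. Thus $\mathbb E\phi((Z_t-m)^+)\le K\,\mathbb E\phi(X_t-x_t)$. By Lemma 7(a), the $\mathcal G_t$-measurable error
$$e_t=|X_t-x_t|+|Y_t-y_t|+(Z_t-m)^+$$
satisfies
$$\langle\phi(e_t)\rangle\le K\Delta.\tag{8}$$

For an interval of items $J=[a,b]$, define its *window* $W(J)=[a-h,b]$ and its *overflow*
$$O_J=\sum_{i\in J}(x_i-m)-\sum_{t\in W(J)}y_t.$$
The amounts $X_i-Z_i$ for $i\in J$ are sent within $W(J)$, so their sum is at most $\sum_{t\in W(J)}Y_t$. For $a\ge h$, this gives
$$O_J\le\sum_{t\in W(J)}e_t.\tag{9}$$

### 2) The inverse-square terms

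Suppose that $m=0$. Then $\Sigma_k=\sum_{i=1}^k(x_i-y_i)$ has mean zero. Let $\Sigma_k'$ be a copy that is conditionally independent given the route. Given the route, $\Sigma_k-\Sigma_k'$ is a sum of independent, centered, bounded terms. Its second moment is at least $\kappa k$ by Lemma 8, and its fourth moment is at most $Kk^2$. Hölder's inequality gives
$$4\,\mathbb E\Sigma_k^+=2\,\mathbb E|\Sigma_k|\ge\mathbb E|\Sigma_k-\Sigma_k'|\ge\kappa\sqrt k.$$

Take $k$ to be a large constant multiple of $h^2$. Every $J$ of length $k$ then has
$$\mathbb EO_J^+\ge\kappa\sqrt k-h\max y\ge h.$$
Averaging (9) over the translates of $J$ yields $\langle e_t\rangle\ge h/(k+h)\ge\kappa/h$. By Jensen's inequality and (8), $\Delta\ge\kappa h^{-2}\ge\kappa(H+1)^{-2}$.

For any user with $x\not\equiv0$, repeat this argument with $h=T$ and with $m$ replaced by $0$. Now $Z_t=0$, so (8) follows directly from Lemma 7(a). We obtain $\Delta\ge\kappa T^{-2}$.

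### 3) The exponential term

Let the user be of type I, with $h=H+k_0$. Conditioning on the past and using Lemma 9(b),
$$p_h:=\sum_{k\ge1}\Pr(O_{[1,k]}\ge1)\ \ge\ \kappa\,\mathbb E\exp\Big(-\theta\sum_{t=1-h}^0y_t\Big)\ \ge\ \kappa\rho^h.\tag{10}$$
Define the stationary sequence
$$\mu_t=\sum_{J:\,t\in W(J)}\Pr(O_J\ge1\,|\,\mathcal G_t).$$
We prove in Step 4 that
$$\mathbb E\mu_0^2\le K\rho^h.\tag{11}$$

Put $\hat e_t=\min(e_t,1)$. By (9), $O_J\ge1$ implies $\sum_{t\in W(J)}\hat e_t\ge1$. Since $\hat e_t$ is $\mathcal G_t$-measurable,
$$\sum_{J:\,W(J)\subset[0,M)}\Pr(O_J\ge1)\le\sum_{t=0}^{M-1}\mathbb E[\hat e_t\mu_t].$$
Divide by $M$, apply Cauchy–Schwarz, and let $M\to\infty$. This gives $p_h^2\le\mathbb E\mu_0^2\,\langle\hat e_t^2\rangle$. As $\hat e_t^2\le\phi(e_t)$, inequalities (8), (10) and (11) imply $\Delta\ge\kappa\rho^h\ge\kappa\rho^H$, as required.

### 4) Proof of (11)

Build a second copy of the process with the same route and the same $\omega_j$ for $j\le0$, but with conditionally independent $\omega_j$ for $j>0$. Denote its overflows by $O'$. By symmetry,
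$$\mathbb E\mu_0^2=\sum_{J,J'}\Pr(O_J\ge1,\,O'_{J'}\ge1)\le2\sum_{J,J':\,a\le a'}\Pr\big(\tfrac12(O_J+O'_{J'})\ge0\big).\tag{12}$$
Here $J=[a,b]$ and $J'=[a',b']$ range over intervals whose windows contain $0$. In particular, $b,b'\ge0$. Put $\ell=a'-a$.

A slot $i$ contributes $0$, $-y_i$ or $x_i-m-y_i$ to $O_J$, according as it lies outside $W(J)$, in $W(J)\setminus J$, or in $J$. Call these roles $0$, $1$ and $2$. Let $f_\alpha(s)$ be the mean of $e^{\theta\cdot\text{contribution}}$ in role $\alpha$, given the state $s$. Then
$$\mathrm{sp}(f_0)=\mathrm{sp}(f_2)=1,\qquad\mathrm{sp}(f_1)=\rho.$$

Cut $W(J)\cup W(J')$ just before the slots $a'-h$, $a$, $a'$, $1$ and $\min(b,b')+1$. This leaves at most six stretches. On each, both roles are constant, and either all slots or none are shared by the two copies. Since $P(s,s')\le\nu(s')/\min\nu$, the joint law of the stretches is at most $K$ times the law under which they are independent and each has a stationary route. We work under the latter law.

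On a stretch with roles $\alpha,\alpha'$, let $F(s)$ be the conditional mean of the factor that one slot contributes to $e^{\theta(O_J+O'_{J'})/2}$. Cauchy–Schwarz gives $F\le\sqrt{f_\alpha f_{\alpha'}}$. By Lemma 8 and the strict form of Jensen's inequality, this is strict at $s^\circ$ in two cases:

- on the $\ell$ slots of $[a-h,\,a'-h-1]$, which lie in only one window;
- on the $\max(b,b')$ slots after $0$, where the copies are conditionally independent.

Only finitely many functions $F$ can occur. Hence $\mathrm{sp}(F)\le\sqrt{\mathrm{sp}(f_\alpha)\,\mathrm{sp}(f_{\alpha'})}$ always, with a further common factor $\gamma<1$ in these two cases. Each window has exactly $h$ slots in role $1$. Multiplying the bounds for the stretches gives
$$\mathbb E\,e^{\theta(O_J+O'_{J'})/2}\le K\rho^h\gamma^{\ell+\max(b,b')}.\tag{13}$$

Now fix $(\ell,b,b')$ and sum over $a'$. There are at most $b'$ values $a'\ge1$. For each, Markov's inequality bounds the term in (12) by the right side of (13).

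For $a'\le0$, the stretch $[a',0]$ is shared and has role $2$ in both copies. It contributes a copy of $\Sigma_k$ to $\frac12(O_J+O'_{J'})$, where $k=1-a'$. The other stretches contribute an independent variable $U$ whose law does not depend on $k$. They contain all the slots responsible for the powers of $\rho$ and $\gamma$ in (13). By Lemma 9(c),
$$\sum_{k\ge1}\Pr(\Sigma_k+U\ge0)\le K\,\mathbb Ee^{\theta U}\le K\rho^h\gamma^{\ell+\max(b,b')}.$$
Altogether,
$$\mathbb E\mu_0^2\le K\rho^h\sum_{\ell,b,b'\ge0}(1+b')\,\gamma^{\ell+\max(b,b')}\le K\rho^h.$$
This proves (11) and the theorem. ∎

## Appendix C: Proof of Theorem 4

### 1) The regulator

Repulsion inversely proportional to the distance from a boundary is familiar from state-constrained diffusion control [15]. We need the following discrete version.

**Lemma 10.** *Let $x\not\equiv0$. There are constants $G,w_0$ such that, for $w\ge w_0$, we have $|\epsilon_t|\le G/\sqrt w\le1$ and $\langle\epsilon_t^2\rangle\le Kw^{-2}$. Moreover, there are $\eta_t\ge0$ with $\langle\eta_t\rangle\le Kw^{-2}$ such that every interval $I$ of nonnegative slots satisfies*
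$$\Big|\sum_{t\in I}(z_t-x_t)\Big|\le3w+\sum_{t\in I}\eta_t.\tag{14}$$

*Proof:* Resets ensure that $A:=1/(w-|R|)$ lies in $[w^{-1},w^{-1/2}]$. If $\sqrt w\ge G$, then $|\epsilon_t|\le1$, and a block increment of $R$ is bounded by a constant $B$ independent of $G$ and $w$.

Condition on $(s_j,\omega_j)$ for all $j$ before the block. By the Poisson equation, the mean increment is $\epsilon_t$ times the conditional mean of the block's sum of $y_t$. By irreducibility, this last mean is at least some $\kappa_0>0$.

Let $\Phi(r)=w^2(w-r)^{-2}+w^2(w+r)^{-2}$. The derivative $\Phi'(R)$ has the sign of $R$, and $|\Phi'(R)|\ge2w^2(A^3-w^{-3})$. If $\sqrt w\ge2B$, then $\Phi''\le192w^2A^4$ along the increment. Before any reset, the conditional drift of $\Phi$ is therefore at most
$$-2G\kappa_0w^2(A^4-Aw^{-3})+96B^2w^2A^4.$$
Choose $G$ so that $\frac32G\kappa_0=96B^2+1$. Using $4Aw^{-3}\le A^4+3w^{-4}$ and $wA\ge1$, the drift is at most $-A^2+Kw^{-2}$.

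A reset lowers $\Phi$ by at least $w-2$. Summing over blocks and using $\Phi\ge0$, we obtain $\langle\epsilon_t^2\rangle\le Kw^{-2}$ and a mean reset frequency of at most $Kw^{-3}$.

Set $\eta_t=w$ at resets and $\eta_t=0$ otherwise. Telescoping over the complete blocks in $I$ bounds the left side of (14) by $2w+K+\sum_{t\in I}\eta_t$. A large $w_0$ completes the proof. ∎

### 2) A single layer

The following is the usual busy-interval argument for earliest-deadline-first service; compare [3].

**Lemma 11.** *In a layer with lead $h\ge1$, the total shortfall of items $h,\dots,M$ is a sum of terms*
$$\sum_{i=a}^b\chi_i-\sum_{t=a-h}^{b-1}\sigma_t,\qquad h\le a\le b\le M,\tag{15}$$
*whose slot intervals $[a-h,b-1]$ are disjoint.*

*Proof:* Give skipped items quota zero. Call slot $t$ *clear* if items $t+1,\dots,t+h$ are all filled at its end. Slot $-1$ is clear. Let $b\le M$ be the last item with a shortfall, let $t_0$ be the last clear slot before $b-h$, and put $a=t_0+h+1$.

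At the end of each slot in $[a-h,b-1]$, some eligible item no later than $b$ is unfilled. The whole budget of these slots therefore goes to items in $[a,b]$, and these items receive nothing in other slots. Their total shortfall is (15). Any earlier item with a shortfall has index at most $t_0$, so we may repeat the argument. ∎

### 3) Bounding the shortfall

Under $\wp$, we have $X_t\le x_t$ and $Y_t\le2y_t$. The policy is thus feasible, and Lemma 7(b) applies. Users with $x\equiv0$ contribute nothing. All errors are bounded, so by enlarging $K$ we may assume that $H$ is large when $m=0$, that $T$ is large when $m>0$, and that $H\ge1$ for type I.

Since $\sum_{t<M}Y_t\ge\sum_{t<M}X_t$, inequality (14) gives
$$\langle z_t-Y_t\rangle\le\langle\eta_t\rangle+\langle x_t-X_t\rangle.$$
Also, $Y_t\le z_t$, so $(Y_t-y_t)^2\le K(\epsilon_t^2+z_t-Y_t)$. Each user therefore contributes at most $K(w^{-2}+\langle x_t-X_t\rangle)$ to the excess cost. It remains to bound the mean shortfall per slot of each layer.

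*The case $m=0$.* By (14), a term (15) is at most
$$3w+S-\sum_{i=a-H}^{a-1}x_i+\sum_{t=a-H}^{b-1}\eta_t.$$
For large $H$, we have $3w+S\le H\,\mathbb Ex/2$. The slot intervals are disjoint, so the mean shortfall is at most
$$\langle\eta_t\rangle+HS\,\Pr\Big(\sum_{i=1}^Hx_i\le H\,\mathbb Ex/2\Big).$$
The probability is exponentially small by Chernoff's bound and the Perron–Frobenius facts of Appendix A. The total is at most $KH^{-2}$.

*The far layer.* In a slot interval $I$, the near layer spends at most $\sum_{i\in I}(x_i-m)+hS$, where $h=0$ for a flat user. By (14), it leaves at least $m|I|-3w-hS-\sum_I\eta_t$. For $I=[a-T,b-1]$, a term (15) of the far layer is thus at most
$$m-mT+3w+hS+\sum_{t\in I}\eta_t\ \le\ \sum_{t\in I}\eta_t.$$
The last step holds for large $T$, since $w=mT/8$ and $h=O(\ln T)$. The mean shortfall is at most $KT^{-2}$.

*The near layer.* Put $\varepsilon=G/\sqrt w$ and $\hat y=\max y$. Then $z_t\ge(1-\varepsilon)y_t$, and $h\le1/\varepsilon$ for large $T$. Shift a term (15) so that $[a,b]=[1,k]$, and let $V=\sum_{t=1-h}^0y_t$. The term is at most
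$$\Sigma_k-V+\hat y+\varepsilon\hat y(k+h).$$
Each $a$ occurs at most once in Lemma 11. Separating $k\le1/\varepsilon$ from $k>1/\varepsilon$ and using stationarity, we bound the mean shortfall by
$$\mathbb E\Big(\sup_k\Sigma_k-V+3\hat y\Big)^++\sum_{k>1/\varepsilon}\mathbb E\big(\Sigma_k+3\varepsilon\hat yk\big)^+.$$
By Lemma 9(c), applied conditionally on the past, the first term is at most $K\,\mathbb Ee^{-\theta V}\le K\rho^h\le K(\rho^H+T^{-2})$. By Lemma 9(a) and the inequality $\xi^+\le(2/\theta)e^{\theta\xi/2}$, the sum is at most $Ke^{-\kappa/\varepsilon}\le KT^{-2}$ for large $T$.

Summing over layers and users proves the theorem. ∎

## Appendix D: Proof of Theorem 6

By homogeneity, take $S=1$. Program (1) separates across users. Fix one user and put $\beta=\bar\pi^{1/(p-1)}<1$. For a level $\ell>0$, set
$$x=(1-\ell v/\beta)^+,\qquad y=\big(\ell v-d(1-x)\big)^+,\qquad\lambda=p\ell^{p-1}.$$
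The load is $L=\max\{\ell v,d(1-x)\}$. Thus $q=p(L/v)^{p-1}\ge\lambda$, with equality when $y>0$. When $d=1$, we have $L\le\ell v/\beta$, with equality if $x>0$. Hence $\mathbb E[dq|s]\le\lambda$, with equality if $x>0$.

Conditions (4) therefore hold. By convexity, this is the ideal plan once $\mathbb Ex=\mathbb Ey$, that is, once
$$\mathbb E(1-\ell v/\beta)^+=(1-\bar\pi)\,\ell\,\mathbb Ev+\bar\pi\,\mathbb E(\ell v-1)^+.\tag{16}$$
The left side is continuous and nonincreasing from $1$. The right side increases continuously and strictly from $0$ to $\infty$. There is thus a unique root, and both sides are positive at it. So $x\not\equiv0$, and $x$ is not constant when $v$ is not constant.

The floor is positive exactly when the root is below $\ell_0=\beta/\max v$. This happens exactly when the left side of (16) is smaller than the right side at $\ell_0$:
$$1-\frac{\mathbb Ev}{\max v}<(1-\bar\pi)\,\beta\,\frac{\mathbb Ev}{\max v}.$$
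Rearranging gives (3). ∎
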